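# Learning From Crowds With Few Labels per Annotator: Identifiability, Workload Thresholds, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end crowdsourcing can identify the ground-truth predictor when the annotators' confusion matrices are sufficiently scattered, for example when every class has a specialist. Large crowds are likely to be scattered, but their members often label too few items for their confusion matrices to be estimated. This work determines what scattering is worth when each of $M$ annotators labels $r$ items and each useful type of annotator makes up a hidden fraction $\alpha$ of the crowd.

First, for an unlimited crowd, we characterize up to absolute constants which predictors remain indistinguishable. For $K$ classes and polynomially small $\alpha$, the necessary and sufficient workload is $\sqrt K\log(1/\alpha)$ with class specialists. With suitable yes/no annotators it drops to $K^{1/4}$ up to logarithms, and this exponent is optimal. Second, for fixed $K$, the minimax error is of order
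$$\frac{\log^2(1/\alpha)}{\sqrt r\,\min\{r,\log M\}^{3/2}},$$
capped at one. In contrast, exact coupled cross-entropy minimization can have error at least of order $\min\{1,\sqrt{\log M/r}\}$, even when every annotator is perfect.

## 1 Introduction

Training labels are often collected from many annotators of unknown reliability. End-to-end (E2E) methods learn a classifier together with one confusion matrix per annotator, usually by *coupled cross-entropy minimization* (CCEM) (Rodrigues & Pereira, 2018; Tanno et al., 2019).

Ibrahim, Nguyen & Fu (2023) related CCEM to nonnegative matrix factorization. They showed that the ground-truth predictor (GTP) is identifiable if either its outputs or the stacked confusion matrices satisfy the *sufficiently scattered condition* (SSC). The second route needs no unambiguous items, and it becomes more plausible as annotators are added. They therefore recommend the corresponding regularizer, `GeoCrowdNet(W)`, for large crowds.

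**Challenges.** That analysis learns every annotator accurately. Its finite-sample theorem needs an average workload of at least order $M^2K^2$, and its asymptotic theorems let the workload diverge. Real workloads are much smaller. In the LabelMe data used there, the average annotator supplies about 43 labels, while a confusion matrix has 56 free parameters. In such a crowd, ordinary annotators resemble specialists by chance, and true specialists cannot be picked out. How many labels must each annotator give before the scattering of the crowd can be used?

**Contributions.** Our results are as follows.

- **Identifiability Under a Bounded Workload.** With unlimited annotators, a workload of $r$ amounts to enforcing the probability constraints on the useful annotators with tolerance $\log^2(1/\alpha)/r^2$ (Theorem 1). This separates kinds of expertise that are equally sufficient in the existing theory. Up to logarithms, all-class experts need a constant workload, class specialists need $K^{1/2}$, and the best polynomial-size family of annotator types needs $K^{1/4}$ (Theorem 2).

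- **Minimax Rates for Finite Crowds.** Exact CCEM can be driven away from the truth by adding annotators (Proposition 1). We replace its per-annotator constraints by a pooled constraint. The resulting estimator attains the minimax rate up to a constant factor (Theorems 3 and 4). It does not know the useful types or their frequency, and it allows dependent annotators.

**Notation.** Appendix A collects the notation and the standard tools.

## 2 Background

Items have i.i.d. features $x_n\sim\mathcal D$ and unobserved classes in $[K]$, where $K\ge2$. A *predictor* maps features to the probability simplex, and the GTP $f^\natural$ is the class posterior. Annotator $m$ has a nonnegative confusion matrix $A_m$ whose columns sum to one, and
$$\Pr(\hat y_n^{(m)}=k\mid x_n)=[A_mf^\natural(x_n)]_k. \tag{1}$$
We measure the error of a predictor by the pseudometric
$$\operatorname{err}(f,f')=\min_{\Pi}\mathbb E\|f(x)-\Pi f'(x)\|_1,$$
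where $\Pi$ ranges over permutation matrices.

**Classic Approaches.** The model of Dawid & Skene (1979) is identified through correlations between conditionally independent annotators who label the same items (Zhang et al., 2014; Ibrahim et al., 2019). This information is unavailable when each item is labeled once.

**CCEM and Scattered Annotators.** CCEM minimizes the sum of $-\log[A_mf(x_n)]_{\hat y_n^{(m)}}$ over $f\in\mathcal F$ and the confusion matrices. Let $W=[A_1^\top,\dots,A_M^\top]^\top$. Theorem 3(b) of Ibrahim et al. (2023) selects the minimizer with the largest $\det(W^\top W)$. It assumes that the true $W$ satisfies the following condition (Huang et al., 2014), which we state in dual form.

**Definition 1 (SSC).** A nonnegative matrix $W$ with $K$ columns satisfies the SSC if (i) $Wq\ge0$ implies $\|q\|_2\le\mathbf 1^\top q$, and (ii) the only orthogonal matrices $Q$ with $WQ\ge0$ are permutations.

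**Other Related Works.** Zhang et al. (2024) observed that sparse annotation harms confusion layers and proposed an empirical remedy. Hanada & Futami (2026) and Chen et al. (2026) study failures of identification for small or dependent panels of raters. We know of no earlier identifiability analysis in terms of the workload of a scattered crowd.

The closest mathematical work is Carpentier et al. (2021). They estimate the smallest of $M$ unit-variance Gaussian means when a fraction $\alpha\le1/2$ of the means attain it, and they obtain the rate $\log^2(1/\alpha)/\log^{3/2}M$. Our Chebyshev test is adapted from theirs, and our rate for $r\ge\log M$ is theirs scaled by $r^{-1/2}$. The saturation at $r^{-2}$, the thresholds in $K$, and the treatment of an unknown predictor and an unknown scattered geometry have no counterpart in that scalar problem.

Moment matching also underlies the estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019) and of nonsmooth functionals (Cai & Low, 2011; Wu & Yang, 2019). A square-root threshold of similar origin appears in approximate inclusion–exclusion (Linial & Nisan, 1990).

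## 3 Identifiability Under a Bounded Workload

We first take an unlimited crowd. An annotator's confusion matrix is drawn from a *population* $\mu$, and the annotator labels $r$ fresh items. We observe the exact law of the *record* $(x_i,\hat y_i)_{i\le r}$. Throughout, $0<\alpha\le1/2$ and $\ell=\log(1/\alpha)$.

**Definition 2 (Core).** A *core* is an SSC matrix $W_0\in[0,1]^{L\times K}$, with rows $w_t^\top$, together with labels $k_1,\dots,k_L$. An annotator has *type* $t$ if $A(k_t,:)=w_t^\top$. A population *contains the core with frequency $\alpha$* if every type has probability at least $\alpha$.

The types are unobserved, and the remaining annotators are arbitrary. Two cores are of particular interest.

- The *specialist core* has $W_0=I$ and $k_t=t$. This is the exact class-specialist assumption of Ibrahim et al. (2023).
- A *half-set core* has rows $(\mathbf 1+\sigma)^\top/2$ and $k_t=1$. Here $\sigma$ runs through a list in $\{\pm1\}^K$ that is closed under negation and whose uniform distribution has 4-wise independent coordinates. Such lists exist with $L=O(K^2)$ (Alon et al., 1986). Each type answers one yes/no question about a set of classes. Appendix F verifies the SSC.

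In this section, predictors are assumed to have nonsingular $\mathbb E[ff^\top]$. Call $f$ and $f'$ *confusable* if there are populations $\mu$ and $\mu'$, both containing the core with frequency $\alpha$, such that $(\mu,f)$ and $(\mu',f')$ give the same law of the record. For invertible $Q$, define
$$\operatorname{viol}(Q)=\min\{\delta\ge0:\ \text{all entries of }W_0Q\text{ and }W_0Q^{-1}\text{ lie in }[-\delta,1+\delta]\}.$$

**Theorem 1.** *The following hold for every core.*

*(a) If $r\ge6\ell$ and $f,f'$ are confusable, then $f'=Qf$ almost surely for an invertible $Q$ with $\mathbf 1^\top Q=\mathbf 1^\top$ and $\operatorname{viol}(Q)\le36\ell^2/r^2$.*

*(b) Let $\alpha\le(2L)^{-2}$. If $f$ and $f'=Qf$ are predictors and $\operatorname{viol}(Q)\le\min\{1/4,\ \ell^2/(64r^2)\}$, then $f,f'$ are confusable.*

The proof is in Appendix B. Since the constants are absolute, the theorem can be used to compare cores as $K$ grows. Let the *ambiguity* $\omega$ be the supremum of $\operatorname{err}(f,f')$ over feature distributions and confusable pairs. The best worst-case error attainable from the law of the record lies between $\omega/2$ and $\omega$.

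**Theorem 2.** *There are absolute constants $c,C>0$ for which the following hold. The lower bounds assume $\alpha\le(2L)^{-2}$.*

*(a) For the specialist core,*
$$c\min\{1,K\ell^2/r^2\}\le\omega\le C\min\{1,K\ell^2/r^2\}.$$

*(b) For a half-set core, $\omega\le C\sqrt K\,\ell^2/r^2$. For every core,*
$$\omega\ge c\min\Big\{1,\sqrt{K/\log(4L)}\;\ell^2/r^2\Big\}.$$

*(c) If both populations are instead required to give probability at least $\alpha$ to $A=I$, then $\omega\le C\ell^2/r^2$.*

The proof is in Appendix C. For example, let $K$ be large and $\alpha=K^{-5}$. The workload needed to bring $\omega$ below a small constant is:

| Useful annotators | Workload |
|---|---|
| All-class experts | $O(\log K)$ |
| Half-set core | $K^{1/4}$, up to logarithms |
| Class specialists | $\Theta(\sqrt K\log K)$ |

There are three consequences. First, no finite workload guarantees exact identification, even with exact specialists and infinitely many labels. Second, approximate identification needs far fewer than $K$ labels per annotator, so no annotator has to see most of the classes. Third, class specialists are not the most useful scattered crowd: annotators who answer coarse questions need polynomially fewer labels each.

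## 4 Optimal Estimation via a Pooled Constraint

We now take a finite crowd with fixed confusion matrices. CCEM fits each of these matrices separately, so the most extreme sampling fluctuation in the crowd can determine its solution. This is an incidental-parameter problem (Neyman & Scott, 1948).

**Proposition 1.** *Let $K=2$, let $x$ be uniform on $\{1,2\}$, and let $\mathcal F$ contain all predictors. Let $f^\natural(1)=(3/4,1/4)$, $f^\natural(2)=(1/4,3/4)$, and $A_m=I$ for every $m$. Each annotator labels $r$ fresh items. If $M$ and $r$ exceed an absolute constant, then with probability at least $1-e^{-\sqrt M/4}$, every CCEM minimizer satisfies*
$$\operatorname{err}(\hat f,f^\natural)\ge\min\Big\{\tfrac18,\sqrt{\tfrac{\log M}{22r}}\Big\}.$$

This includes the minimizer with the largest $\det(W^\top W)$. To state what is achievable, put $S=Mr$ and make the following assumptions.

**Assumption 1.** Each annotator labels $r\ge2$ distinct items according to (1). The assignment is fixed, and each item goes to at most $\rho$ annotators. Items with their labels are independent of one another. Labels of the same item may be arbitrarily dependent.

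**Assumption 2.** The GTP lies in a known class $\mathcal F$. This class has a $1/S$-net $\mathcal F_S$ of predictors, in the norm $\sup_x\|\cdot\|_1$, with $\rho\log(S|\mathcal F_S|)\le\sqrt M$.

**Assumption 3.** For a known $\gamma\in(0,1]$, we have $\mathbb E[f^\natural f^{\natural\top}]\succeq\gamma I$ and $W^\top W/M\succeq\gamma I$.

**Assumption 4.** There is a core such that, for each $t$, at least $\alpha M$ confusion matrices have a row within Euclidean distance $\xi$ of $w_t^\top$.

For networks with bounded weights and inputs, $\log|\mathcal F_S|$ is bounded by the number of weights, up to depth and logarithmic factors. Assumption 3 is a quantitative rank condition. No scattering of the GTP is assumed. Define
$$\psi=\frac{\ell^2}{\sqrt r\,\min\{r,\log M\}^{3/2}}.$$

**Theorem 3.** *There are constants $C,M_0$, depending only on $W_0$ and $\gamma$, with the following property. Under Assumptions 1–4, if $M\ge M_0$ and $\alpha\ge M^{-1/10}$, then the estimator below satisfies*
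$$\operatorname{err}(\hat f,f^\natural)\le C(\psi+\xi)$$
*with probability at least $1-3/M$. The estimator does not use $W_0$, $\alpha$ or $\xi$.*

**Theorem 4.** *Fix a core, a feature distribution, and a predictor $f$ whose entries are bounded away from zero and which satisfies $\mathbb E[ff^\top]\succeq2\gamma I$, where $0<\gamma\le1/32$. There are $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $r\ge2$, $\rho=1$ and $1/M\le\alpha\le(16L)^{-2}$. Then there is a predictor $f'$ such that every estimator satisfies*
$$\Pr\big(\operatorname{err}(\hat f,f^\natural)\ge c\min\{1,\psi\}\big)\ge1/4$$
*for some $f^\natural\in\{f,f'\}$ and some crowd satisfying Assumptions 3 and 4 with $\xi=0$.*

The proofs are in Appendices D and E. Additional annotators reduce the error like $(\log M)^{-3/2}$, and they stop helping once $\log M$ reaches the order of $r$. In the example of Proposition 1 with $r=\lceil\log M\rceil$, CCEM has constant error, while Theorem 3 gives $O(r^{-2})$.

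**The Estimator.** Set
$$d=\min\{r,\lfloor10^{-4}\log M\rfloor\},\qquad b=\lfloor r/d\rfloor,\qquad s=\sqrt{d/r},$$
$$\tau=2\sqrt{\log M/r},\qquad B=M^{1/8},\qquad R=5K/\gamma^3.$$

*Step 1: learn the span of the GTP.* Form $\lfloor r/2\rfloor$ disjoint pairs from each annotator's items. By least squares, fit $h(x)^\top Gh(x')$ to the indicator that the two labels in a pair agree. Here $h\in\mathcal F_S$ and $G\in\{0,1/S,\dots,1\}^{K\times K}$. Keep the fitted $h$.

*Step 2: maximize volume under a pooled constraint.* Write the Chebyshev polynomial as $T_d(2v-1)=\sum_{j=0}^dc_jv^j$. For annotator $m$, label $k$ and $\|u\|_2\le R$, use that annotator's record to form
$$z_i=\mathbb I[\hat y_i=k]\,h(x_i)^\top u/R,\qquad Z=\sum_{j=0}^dc_j\prod_{i=1}^{jb}(1-sz_i).$$
Set $\Gamma_{mk}=B$ if the average of $z_1,\dots,z_r$ is below $-\tau$. Otherwise let $\Gamma_{mk}$ be $Z$ clipped to $[-B,B]$. Let $\bar\Gamma(h,u)$ be the average of $\Gamma_{mk}$ over $(m,k)$.

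Let $\bar h$ and $\hat\Sigma$ be the averages of $h$ and $hh^\top$ over the $S$ annotations. Let $\mathcal U$ consist of the points of $(S\sqrt K)^{-1}\mathbb Z^K$ of norm at most $R$. Let $\hat U$ solve
$$\underset{u_1,\dots,u_K\in\mathcal U}{\text{maximize}}\ \big|\det[u_1,\dots,u_K]\big|\quad\text{subject to}\quad\bar\Gamma(h,u_j)\le2,\quad|\bar h^\top u_j-1|\le\frac1{B\sqrt r}\quad\forall j.\tag{2}$$

*Step 3: output.* Let $\hat f(x)$ be the Euclidean projection of $\hat U^{-1}\hat\Sigma^{-1}h(x)$ onto the simplex. If this is undefined, output any predictor.

The mean of $z_i$ is a scaled candidate for a confusion-matrix entry. The constraint on $\bar\Gamma$ detects a fraction $\alpha$ of slightly negative entries without locating them.

**Remark 1.** The two regularizers of Ibrahim et al. (2023) behave differently under a bounded workload. Appendix B shows that $r=2$ already determines the span of the GTP, which is all that their argument for a scattered GTP needs. Their argument for scattered annotators faces the obstruction of Theorem 1(b) at every finite $r$.

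## 5 Conclusion

We determined how the workload limits the use of scattered annotators in E2E crowdsourcing. The analysis gives thresholds in the number of classes for unlimited crowds and matching minimax bounds for finite crowds.

The results have several limits. They concern the class posterior rather than classification accuracy. The lower bounds take one label per item, and repeated labeling by independent annotators can supply more information. The dependence on $K$ is tracked only for unlimited crowds. Proposition 1 covers exact CCEM minimizers, not a fixed positive penalty weight. Finally, the estimator uses exhaustive search and very large constants, so it establishes the rate and is not proposed as a practical algorithm.

---

# Supplementary Material

## A Notation and Standard Tools

Inequalities between matrices are entrywise, except for the semidefinite order $\succeq$. The unit vectors are $e_j$, and $\mathbf 1_J$ is the indicator vector of a set $J$. Constants $c,C$ may change from line to line.

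The Chebyshev polynomial $T_d$ is bounded by one in modulus on $[-1,1]$ and increases on $[1,\infty)$. For $x\ge0$,
$$\tfrac12(1+2\sqrt x)^d\le T_d(1+2x)\le e^{2d\sqrt x}.\tag{3}$$
The coefficients of $T_d(2v-1)$ alternate in sign, so $\sum_j|c_j|=T_d(3)\le6^d$.

We also use two published results.

- **Finner (1992).** Let $X_1,\dots,X_n$ be functions of independent variables, each variable being used by at most $\rho$ of them. Then $\mathbb Ee^{\sum_iX_i/\rho}\le\prod_i(\mathbb Ee^{X_i})^{1/\rho}$. Hence the Chernoff and Hoeffding bounds hold with their exponents divided by $\rho$.
- **Hoffman (1952).** For a fixed feasible system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times its largest constraint violation.

## B Proof of Theorem 1

### B.1 Necessity

Let $G=\mathbb E_\mu[A^\top A]$. Since $G\succeq\alpha w_tw_t^\top$ for each $t$, and the SSC implies $\operatorname{rank}W_0=K$, the matrix $G$ is nonsingular. The law of the record determines the kernel
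$$\Pr(\hat y_1=\hat y_2\mid x_1,x_2)=f(x_1)^\top Gf(x_2).$$
The range of its integral operator is the span of the coordinates of $f$. The same holds for $f'$, so $f'=Qf$ with $Q$ invertible. Linear independence of the coordinates of $f$ gives $\mathbf 1^\top Q=\mathbf 1^\top$.

Put $\delta=36\ell^2/r^2$. We prove that, for any set of labels $J$,
$$\Pr\nolimits_\mu(\mathbf 1_J^\top A=w^\top)\ge\alpha\quad\Longrightarrow\quad\text{every entry of }w^\top Q^{-1}\text{ lies in }[-\delta,1+\delta].\tag{4}$$

Fix $j$, let $\Sigma'=\mathbb E[f'f'^\top]$, and set $z_i=\mathbb I[\hat y_i\in J]\,[\Sigma'^{-1}f'(x_i)]_j$. Given the annotator, the $z_i$ are i.i.d. Their mean is $\theta=\mathbf 1_J^\top AQ^{-1}e_j$ in the first model and $\theta'=\mathbf 1_J^\top A'e_j\in[0,1]$ in the second. Taking expectations of $z_1\cdots z_i$ shows that $\theta$ and $\theta'$ have the same moments up to order $r$.

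Let $d=2\lfloor r/2\rfloor$, so $d\ge r/2\ge3\ell$. Then $\mathbb ET_d(2\theta-1)=\mathbb ET_d(2\theta'-1)\le1$. As $d$ is even, $T_d$ is an even function and is at least $-1$ on the real line. If $w^\top Q^{-1}e_j$ has distance $x>0$ from $[0,1]$, it follows that
$$\alpha\,\big(T_d(1+2x)+1\big)\le2.$$
By (3), $(1+2\sqrt x)^d\le4/\alpha\le e^{3\ell}$. Thus $2\sqrt x\le e^{3\ell/d}-1\le6\ell/d$, which gives $x\le\delta$ and proves (4).

Apply (4) with $J=\{k_t\}$, and then exchange the two models. This proves (a).

### B.2 Sufficiency

We use the following standard form of moment matching, proved in Appendix F.

**Lemma 1.** *Let $d\ge1$ and $0<a_0\le a_1/2$. There are probability measures $\nu$ on $[0,a_1]$ and $\nu'$ on $[a_0,a_1]$ with equal moments up to order $d$ and*
$$\nu(\{0\})\ge\exp\big(-d\sqrt{8a_0/a_1}\big).$$

Write $f_0=f$ and $f_1=f'$, and let $\delta=\min\{1/4,\ell^2/(64r^2)\}$. Form $2L$ equally likely groups $(t,i)$, with $t\in[L]$ and $i\in\{0,1\}$. An annotator in group $(t,i)$ with parameter $a\in[0,1]$ answers $k_t$ with probability
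$$(1-a)\,w_t^\top f_i(x)+a/2,\tag{5}$$
and otherwise gives a fixed different label.

If the GTP is $f_i$, this is a valid annotator for every $a$, and it has type $t$ when $a=0$. If the GTP is $f_{1-i}$, the same responses come from the row
$$(1-a)w_t^\top Q^{\pm1}+(a/2)\mathbf 1^\top.$$
Since $\operatorname{viol}(Q)\le\delta$, this row has entries in $[0,1]$ whenever $a\ge2\delta$.

Apply Lemma 1 with $d=r$, $a_0=2\delta$ and $a_1=1$. In the model with GTP $f_i$, draw $a\sim\nu$ in the groups $(t,i)$ and $a\sim\nu'$ in the groups $(t,1-i)$. Both populations are valid. Since $\nu(\{0\})\ge e^{-4r\sqrt\delta}\ge\sqrt\alpha$, each type has probability at least $\sqrt\alpha/(2L)\ge\alpha$.

Within a group, the likelihood of a record is a polynomial of degree at most $r$ in $a$. The two laws therefore coincide. ∎

## C Proof of Theorem 2

### C.1 Lower bounds

Let $x$ be uniform on $[K]$ and $f(x)=e_x/2+\mathbf 1/(2K)$. For signs $\epsilon_i$, put $u=\sum_{i\le K/2}\epsilon_i(e_{2i-1}-e_{2i})$. Then $\mathbf 1^\top u=0$, $\|u\|_1\ge K/2$ and $\|W_0u\|_\infty\le K/2$. Set
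$$\zeta=\min\Big\{\frac1{2K},\frac{\ell^2}{64r^2\|W_0u\|_\infty}\Big\},\qquad Q=I+\zeta u\mathbf 1^\top.$$
Then $f'=Qf=f+\zeta u$ is a predictor. Also $Q^{-1}=I-\zeta u\mathbf 1^\top$, so $\operatorname{viol}(Q)\le\zeta\|W_0u\|_\infty$. By Theorem 1(b), $f$ and $f'$ are confusable. Since $\mathbb Ef$ is invariant under permutations, Jensen's inequality gives
$$\operatorname{err}(f,f')\ge\zeta\|u\|_1\ge\min\Big\{\frac14,\frac{K\ell^2}{128r^2\|W_0u\|_\infty}\Big\}.$$

For the specialist core, $\|W_0u\|_\infty=1$. For a general core, take random signs. Hoeffding's inequality gives $\Pr(|w_t^\top u|>y)\le2e^{-y^2/K}$. By a union bound, some choice has $\|W_0u\|_\infty\le\sqrt{K\log(4L)}$. Both lower bounds follow.

### C.2 Upper bounds

Let $\delta=36\ell^2/r^2$. Since $\omega\le2$, we may assume that the claimed bound is small after division by $C$. In particular $r\ge6\ell$. For a confusable pair, let $Q$ be the matrix from Theorem 1(a).

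**Specialists and experts.** With specialists, all entries of $Q^{\pm1}$ are at least $-\delta$. Their columns sum to one, so they have $\ell_1$ norm at most $1+\varepsilon$, where $\varepsilon=2K\delta$. With experts, apply (4) to the set $J$ of negative entries of a column. This gives the same bound with $\varepsilon=2\delta$. We may assume $\varepsilon\le1/4$.

For each $i$,
$$1=\sum_jQ_{ij}(Q^{-1})_{ji}\le(1+\varepsilon)\max_j|Q_{ij}|.$$
So every row of $Q$ has an entry of modulus at least $1-\varepsilon$. This entry is positive, because a column has negative mass at most $\varepsilon/2$. No column contains two such entries. Their positions therefore define a permutation $\Pi$, and every column of $Q-\Pi$ has $\ell_1$ norm at most $3\varepsilon$. Hence $\operatorname{err}(f,f')\le3\varepsilon$, which proves the upper bounds in (a) and (c).

**Half-set cores.** We use the following stability lemma, proved in Appendix F.

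**Lemma 2.** *A half-set core satisfies the SSC. There is also an absolute $c>0$ such that, if $\mathbf 1^\top Q=\mathbf 1^\top$ and $\operatorname{viol}(Q)\le\delta\le c/\sqrt K$, then for some permutation $\Pi$ every column of $Q-\Pi$ has Euclidean norm at most $33\delta$.*

It gives $\operatorname{err}(f,f')\le33\sqrt K\delta$, which completes (b). ∎

## D Proof of Theorem 3

Constants depend only on $W_0$ and $\gamma$. Terms $o(1)$ vanish as $M\to\infty$, uniformly in the other parameters. If $\ell>r$, then $\psi\ge1$ and the claim is trivial. Otherwise $\ell\le C_0d$ for an absolute $C_0$, and $\psi\asymp\ell^2/(\sqrt r\,d^{3/2})$. Put
$$\Lambda=\log(S|\mathcal F_S|),\qquad\eta=M^{-1/4}r^{-1/2}.$$
Assumption 2 gives $\rho\Lambda/S\le\eta^2$. Each union bound below involves at most $e^{C\Lambda}$ events.

### D.1 Estimating the span

Let $G^\natural=W^\top W/M$ and $\kappa^\natural(x,x')=f^\natural(x)^\top G^\natural f^\natural(x')$. For a candidate kernel $\kappa$ in Step 1, let $D_\kappa=\|\kappa-\kappa^\natural\|^2_{L^2(\mathcal D\otimes\mathcal D)}$. The entries of $G^\natural$ lie in $[0,1]$, so some candidate has $D_\kappa\le9/S^2$.

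There are $n=M\lfloor r/2\rfloor\ge S/3$ pairs. For a pair with agreement indicator $y$, let $X=(y-\kappa)^2-(y-\kappa^\natural)^2$. Then $|X|\le1$ and $\mathbb EX^2\le4D_\kappa$. The average of $\mathbb E[y\mid x,x']$ over annotators is $\kappa^\natural$, so the average $\bar X$ over pairs has mean $D_\kappa$.

For $\lambda=\pm1/8$ we have $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{D_\kappa/16}$. Finner's inequality gives
$$\Pr\big(|\bar X-D_\kappa|>D_\kappa/2+t\big)\le2e^{-nt/(8\rho)}.$$
Take $t=C\eta^2$ and a union bound. The least-squares fit minimizes $\bar X$, so it satisfies $D_\kappa\le C\eta^2$ with probability at least $1-1/M$.

Define $\Phi,\Phi_h:\mathbb R^K\to L^2(\mathcal D)$ by $\Phi v=v^\top f^\natural$ and $\Phi_hv=v^\top h$. Both have norm at most one. Put
$$H=\Phi^*\Phi_h=\mathbb E[f^\natural h^\top],\qquad\Sigma=\Phi_h^*\Phi_h=\mathbb E[hh^\top],$$
and let $P$ be the orthogonal projection onto the range of $\Phi_h$. For the fitted $(h,G)$,
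$$\|\Phi G^\natural\Phi^*-\Phi_hG\Phi_h^*\|_{\rm HS}\le C\eta.$$

Multiplying on the left by $I-P$ and using Assumption 3 gives $\|(I-P)\Phi\|_{\rm HS}\le C\eta$. Hence $\Phi^*P\Phi\succeq(\gamma/4)I$ for large $M$.

The $K$th singular value of $\Phi G^\natural\Phi^*$ is at least $\gamma^2$, and $\|G\|_2\le K$. Therefore $\sigma_{\min}(\Phi_h)\ge\gamma^2/(2K)$. Since $HH^\top\succeq\sigma_{\min}(\Phi_h)^2\,\Phi^*P\Phi$, we obtain
$$\|H^{-1}\|_2\le R-1,\qquad\|\Sigma^{-1}\|_2\le C,\qquad\big(\mathbb E\|f^\natural-H\Sigma^{-1}h\|_2^2\big)^{1/2}\le C\eta.\tag{6}$$
The last bound holds because $H\Sigma^{-1}h$ is the coordinatewise projection of $f^\natural$ by $P$.

Finally, Hoeffding's inequality and a union bound over $\mathcal F_S$ show that, with probability at least $1-1/M$,
$$\|\bar h-\mathbb Eh\|_2+\|\hat\Sigma-\Sigma\|_2\le C\eta.\tag{7}$$

### D.2 The pooled constraint

Fix any $h\in\mathcal F_S$ and $u\in\mathcal U$. For each $(m,k)$, the variables $z_i\in[-1,1]$ are i.i.d. with mean
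$$\theta=\theta_{mk}=A_m(k,:)Hu/R.$$
Since $bd\le r$ and $s\le1$,
$$\mathbb EZ=g(\theta):=T_d\big(2(1-s\theta)^b-1\big)\ge-1.$$
We bound $\mathbb E\Gamma_{mk}$ in three ranges of $\theta$.

*Range $\theta\ge-2\tau$.* Here $\mathbb E(1-sz_i)^2\le1+4s\tau+s^2$. Minkowski's inequality gives
$$\mathbb EZ^2\le36^d\exp\big(8\sqrt{d\log M}+d\big)\le M^{1/12}.$$
Clipping thus changes the mean by at most $\mathbb EZ^2/B=o(1)$. Since $\Gamma_{mk}$ is at least the clipped value, $\mathbb E\Gamma_{mk}\ge g(\theta)-o(1)$.

*Range $\theta<-2\tau$.* By Hoeffding's inequality, the average of the $z_i$ is below $-\tau$ with probability at least $1-M^{-2}$. Thus $\mathbb E\Gamma_{mk}\ge B-o(1)$.

*Range $\theta\ge-1/S$.* Since $1/S\le\tau/2$, the average is below $-\tau$ with probability at most $M^{-1/2}$. Also $(1-s\theta)^b\le e^{1/M}$, so (3) gives $g(\theta)\le1+o(1)$. With the clipping bound above, $\mathbb E\Gamma_{mk}\le1+o(1)$.

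Now suppose $\theta\le-C_1\psi$. As $bs\ge\frac12\sqrt{r/d}$, we have $(1-s\theta)^b\ge1+cC_1\ell^2/d^2$. By (3), concavity of the logarithm, and $\ell/d\le C_0$,
$$g(\theta)\ge\tfrac12\big(1+2\sqrt{cC_1}\,\ell/d\big)^d\ge\tfrac12\big(1+2C_0\sqrt{cC_1}\big)^{\ell/C_0}\ge5K/\alpha,$$
provided the constant $C_1$ is large enough. For large $M$ we also have $B\ge5K/\alpha$.

Consequently, $\mathbb E\bar\Gamma\le1+o(1)$ if all $\theta_{mk}\ge-1/S$. If at least $\alpha M$ pairs $(m,k)$ have $\theta_{mk}\le-C_1\psi$, then $\mathbb E\bar\Gamma\ge4-o(1)$.

The statistic $\bar\Gamma$ averages $M$ annotator scores in $[-B,B]$. It deviates from its mean by more than $1/2$ with probability at most $2\exp(-M^{3/4}/(8\rho))$. Since $\Lambda\le\sqrt M/\rho$, a union bound shows that the following hold for all $(h,u)$ with probability at least $1-1/M$:

- **Acceptance.** If all $\theta_{mk}\ge-1/S$, then $\bar\Gamma(h,u)\le2$.
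- **Rejection.** If at least $\alpha M$ pairs have $\theta_{mk}\le-C_1\psi$, then $\bar\Gamma(h,u)>2$.

In particular, they hold for the fitted $h$.

### D.3 Putting together

We use a quantitative version of the determinant argument of Fu et al. (2015), proved in Appendix F. Barbarino et al. (2025) give related bounds under a stronger scattering condition.

**Lemma 3.** *For each core there is a constant $C$ with the following property. Let $0\le\varepsilon\le1$. If $W_0Q\ge-\varepsilon$, $\|Q^\top\mathbf 1-\mathbf 1\|_\infty\le\varepsilon$ and $|\det Q|\ge1-\varepsilon$, then $\min_\Pi\|Q-\Pi\|_F\le C\varepsilon$.*

By (6), each column of $H^{-1}$ is within $1/S$ of a point of $\mathcal U$. Let $U^\circ$ collect these points. Its columns have $\theta_{mk}\ge-1/S$, because $A_m\ge0$ and $\|A_m(k,:)H\|_2\le1$. By acceptance, (7), and $\mathbf 1^\top H=\mathbb Eh^\top$, the matrix $U^\circ$ is feasible for (2).

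Put $Q=H\hat U$. Optimality gives $|\det Q|\ge|\det(HU^\circ)|\ge1-C/S$. By (2) and (7), the column sums of $Q$ are within $2/(B\sqrt r)$ of one.

Each column $q$ of $Q$ has norm at most $R$. If $w_t^\top q<-R(C_1\psi+\xi)$ for some $t$, then Assumption 4 gives at least $\alpha M$ pairs with $\theta_{mk}\le-C_1\psi$. That column would have been rejected. Hence $W_0Q\ge-R(C_1\psi+\xi)$.

The quantities $1/S$, $\eta$ and $1/(B\sqrt r)$ are all $O(\psi)$. We may assume that $\psi+\xi$ is small, since otherwise the claim is trivial. Lemma 3 then gives $\|Q^{-1}-\Pi^\top\|_F\le C(\psi+\xi)$ for some $\Pi$. By (6) and (7),
$$\hat U^{-1}\hat\Sigma^{-1}h=Q^{-1}H\hat\Sigma^{-1}h$$
is within $C(\psi+\xi)$ of $\Pi^\top f^\natural$ in $L^2(\mathcal D)$. Projection onto the simplex does not increase this distance. ∎

## E Proofs of Theorem 4 and Proposition 1

### E.1 Proof of Theorem 4

Constants may depend on the fixed core, distribution and predictor. Let $u=e_1-e_2$, $Q=I+\zeta u\mathbf 1^\top$, $f_0=f$ and $f_1=f'=Qf$. Then $\operatorname{viol}(Q)\le\zeta$.

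For $\zeta$ below a small constant, $f_1$ has entries bounded away from zero and $\mathbb E[f_1f_1^\top]\succeq\gamma I$. Also $\operatorname{err}(f_0,f_1)=2\zeta$. Indeed, any $\Pi\ne I$ satisfies $\mathbb E\|f-\Pi f\|_1\ge\min_{i\ne j}\mathbb E([f]_i-[f]_j)^2\ge4\gamma$.

**Construction.** Assign $\lfloor M/(4L)\rfloor$ annotators to each of the $2L$ groups in (5). If $w_t$ is $0$ or $\mathbf 1$, set $a=0$ in both of its groups under both hypotheses. These groups have the required type and the same law under both hypotheses, so we ignore them below.

In every other group, $w_t^\top f_i(x)$ is bounded away from zero and one. Relative to $a=0$, one observation therefore has likelihood ratio $1+a\varphi$, where $\varphi$ has mean zero and $|\varphi|\le C_2$. The constant $C_2\ge1$ does not depend on $\zeta$. Choose
$$d=\min\{r,\lceil\log_2M\rceil+2\},\qquad a_1=\frac{\sqrt{d/r}}{4C_2},\qquad\zeta=c_1a_1\min\{1,\ell^2/d^2\},$$
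where $c_1\le1/64$ is a small constant. Since $\ell\le\log M$, we have $\zeta\asymp\min\{1,\psi\}$.

Lemma 1 with $a_0=2\zeta$ gives $\nu,\nu'$ with $\nu(\{0\})\ge\sqrt\alpha$. Draw the parameters $a$ independently, as in Appendix B.2.

The remaining annotators, at least $M/2$ of them, have confusion matrix $A=(I+\mathbf 1\mathbf 1^\top/K)/2$ under $f_0$ and $AQ^{-1}$ under $f_1$. For small $c_1$, both are valid and have smallest singular value at least $1/4$. Their responses have the same law under both hypotheses, and they ensure $W^\top W/M\succeq I/32$.

**Indistinguishability.** For one grouped annotator, expand $\prod_{i\le r}(1+a\varphi_i)$. Products over distinct subsets are orthogonal under the law with $a=0$. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most
$$\sum_{j=d+1}^r\binom rj(C_2a_1)^{2j}\le\sum_{j>d}\Big(\frac{ed}{16j}\Big)^j\le4^{-d}.$$
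It is zero if $d=r$. Otherwise the total variation distance for the whole crowd is at most $M2^{-d-1}\le1/8$. Thus, under one of the two priors, any estimator has error at least $\zeta$ with probability at least $7/16$.

**Fixing the crowd.** Under hypothesis $i$, the number of annotators with $a=0$ in group $(t,i)$ is binomial, with mean at least
$$\sqrt\alpha\,M/(8L)\ge\max\{2\alpha M,\sqrt M/(8L)\}.$$
By Chernoff's bound, Assumption 4 with $\xi=0$ fails with probability at most $Le^{-\sqrt M/(64L)}\le1/8$. Hence some crowd satisfying Assumptions 3 and 4 has error probability at least $5/16$. ∎

### E.2 Proof of Proposition 1

Let $\hat p_m(x)$ be annotator $m$'s empirical frequency of label 1 on feature $x$. The choice $f(x)=e_x$ allows CCEM to fit all observed frequencies exactly. Hence every minimizer fits them exactly. If annotator $m$ sees both features, then
$$|\hat p_m(1)-\hat p_m(2)|=|\hat A_m(1,1)-\hat A_m(1,2)|\,\big|[\hat f(1)]_1-[\hat f(2)]_1\big|\le\tfrac12+\operatorname{err}(\hat f,f^\natural).$$

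Let $t$ be the claimed lower bound. Let $E$ be the event that a given annotator sees both features and has $\hat p_m(1)-\hat p_m(2)\ge1/2+t$. Let $P$ be the law of the record, and let $P'$ be the law when the two label probabilities are $3/4+t$ and $1/4-t$.

For large $M$ and $r$, the quantity $rt^2$ is large, so Hoeffding's inequality gives $P'(E)\ge1/2$. Bounding the KL divergence of one observation by its $\chi^2$ divergence gives $\mathrm{KL}(P'\|P)\le16rt^2/3$. By data processing,
$$\mathrm{KL}(P'\|P)\ge P'(E)\log\frac1{P(E)}-\log2.$$
Hence $P(E)\ge\frac14e^{-32rt^2/3}\ge\frac14M^{-1/2}$. The records are independent, so $E$ occurs for some annotator with probability at least $1-e^{-\sqrt M/4}$. ∎

## F Proofs of the Lemmas

### F.1 Proof of Lemma 1

Transfer $T_d$ affinely to $[a_0,a_1]$, and let $t_0<\dots<t_d$ be the points where it has modulus one. Lagrange interpolation gives $p(0)=\sum_j\lambda_jp(t_j)$ for all polynomials of degree at most $d$, where $\lambda_j=\prod_{i\ne j}t_i/(t_i-t_j)$.

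The $\lambda_j$ alternate in sign, as do the Chebyshev values at the $t_j$. By (3),
$$\sum_j|\lambda_j|=T_d\Big(1+\frac{2a_0}{a_1-a_0}\Big)\le\exp\big(d\sqrt{8a_0/a_1}\big).$$
Let one measure put mass $1$ at $0$ and mass $|\lambda_j|$ at each $t_j$ with $\lambda_j<0$. Let the other put mass $\lambda_j$ at each $t_j$ with $\lambda_j>0$. They have equal moments of orders $0,\dots,d$, and their common mass is at most $\sum_j|\lambda_j|$. Normalizing gives $\nu$ and $\nu'$. ∎

### F.2 Proof of Lemma 2

**One column.** Suppose that $q\neq0$ and $|\sigma^\top q|\le\beta$ for every $\sigma$ in the list. By 4-wise independence,
$$3\|q\|_2^4-2\|q\|_4^4=\mathbb E(\sigma^\top q)^4\le\beta^2\|q\|_2^2.$$
Therefore
$$3\|q\|_2^2-2\|q\|_\infty^2\le\beta^2.\tag{8}$$

Choose an entry $q_j$ of largest modulus and call it the *peak*. Let $p$ be $q$ with its peak set to zero, and put $t=\beta-|q_j|$. The variable $Y=\operatorname{sign}(q_j)\,\sigma_j\,\sigma^\top p$ satisfies $Y\le t$, $\mathbb EY=0$, $\mathbb EY^2=\|p\|_2^2$ and $\mathbb EY^4\le3\|p\|_2^4$. As in the fourth moment method (Berger, 1997), Hölder's inequality gives $\mathbb E|Y|\ge\|p\|_2/\sqrt3$. Since $t\ge\mathbb E\max\{Y,0\}=\mathbb E|Y|/2$,
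$$\|p\|_2\le4t.\tag{9}$$

**The SSC.** If $W_0q\ge0$, closure under negation lets us take $\beta=\mathbf 1^\top q$. Then (8) gives $\|q\|_2\le\mathbf 1^\top q$, with equality only for nonnegative multiples of unit vectors. If $Q$ is orthogonal and $W_0Q\ge0$, each column sum is at least one. The squares of the column sums total $K$, so all of them equal one. Hence $Q$ is a permutation.

**Coupling $Q$ and $Q^{-1}$.** Now let $\operatorname{viol}(Q)\le\delta\le c/\sqrt K$ and $\mathbf 1^\top Q=\mathbf 1^\top$. The bounds above apply with $\beta=1+2\delta$ to all $2K$ columns of $Q$ and $Q^{-1}$. Index these columns by $v$, and write $q_v,p_v,t_v$. From (8) and $(\beta-t_v)^2\le\beta^2-t_v$,
$$1-\|q_v\|_2^2\ge\tfrac23t_v-5\delta.\tag{10}$$

View the columns as the vertices of a complete bipartite graph. If $v$ is column $j$ of $Q$ and $w$ is column $i$ of $Q^{-1}$, put $x_{vw}=Q_{ij}$ and $x_{wv}=(Q^{-1})_{ji}$. The numbers $x_{vw}$ at a vertex $v$ are the entries of $q_v$, so each peak lies on an edge. The diagonals of $Q^{-1}Q$ and $QQ^{-1}$ give
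$$\sum_wx_{vw}x_{wv}=1\quad\text{for every }v.\tag{11}$$

Call $v$ *good* if $t_v\le30\delta$, and *bad* otherwise. Call two good vertices *matched* if their peaks lie on the same edge. Let $V$ be the set of unmatched vertices, which includes all bad ones. Summing (11) over $V$ and completing squares gives
$$\sum_{v\in V}(1-\|q_v\|_2^2)+\sum_{\text{edges }vw\text{ in }V}(x_{vw}-x_{wv})^2+\sum_{v\in V,\,w\notin V}\Big(x_{vw}-\frac{x_{wv}}2\Big)^2=\frac14\sum_{v\in V,\,w\notin V}x_{wv}^2.\tag{12}$$
The right side contains only non-peak entries of good vertices. By (9), it is at most $7200K\delta^2$.

**The peaks form a matching.** Call $v\in V$ *stray* if its peak satisfies $|x_{vw}|\ge0.9$ while $|x_{wv}|\le0.8$. Distinct stray vertices have distinct peak edges. Each such edge contributes at least $0.01$ to the squares on the left of (12).

For small $c$, good vertices have peaks of modulus at least $0.9$. Also, any entry of modulus above $0.8$ is the peak of its column, because $\|q_v\|_2\le\beta$. So a good vertex of $V$ that is not stray shares its peak edge with the peak of another vertex, which must be bad. Distinct such good vertices give distinct bad vertices.

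By (10), each good vertex contributes at least $-5\delta$ to the first sum in (12). Charge this amount to its stray edge or to its bad partner. The left side of (12) is then at least
$$\sum_{v\text{ bad}}\big(\tfrac23t_v-10\delta\big)+(0.01-5\delta)\,\#\{\text{stray}\}\ \ge\ \frac13\sum_{v\text{ bad}}t_v+\frac{\#\{\text{stray}\}}{200}.$$

Since $K\delta^2\le c^2$, there are no stray vertices for small $c$, and $\sum_{v\text{ bad}}t_v\le21600c^2$. Thus every peak has modulus at least $0.9$ and shares its edge with another peak. The peak edges form a perfect matching. By (9), for small $c$,
$$\sum_v\|p_v\|_2^2\le16\big(1800c^2+(21600c^2)^2\big)\le1/256.$$

**The final bound.** Separate the peak term in (11) and apply Cauchy–Schwarz to the rest:
$$1\le(\beta-t_v)\beta+\|p_v\|_2\Big(\sum_w\|p_w\|_2^2\Big)^{1/2}\le1+5\delta-t_v+t_v/4.$$
Hence $t_v\le7\delta$ and $\|p_v\|_2\le28\delta$, and each peak has modulus within $5\delta$ of one. The peaks are positive, because the columns sum to one and $\|p_v\|_1\le28\delta\sqrt K<1$. The matching gives the required permutation. ∎

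### F.3 Proof of Lemma 3

Let $\mathcal Q=\{Q:W_0Q\ge0,\ \mathbf 1^\top Q=\mathbf 1^\top\}$. By SSC (i), the columns of each member have norm at most one. So $\mathcal Q$ is a polytope, and it contains the permutations. By Hadamard's inequality and SSC (ii), $|\det Q|\le1$ on $\mathcal Q$, with equality only at permutations.

The trace has the unique maximizer $I$ on $\mathcal Q$. Writing $Q$ as a convex combination of vertices gives $K-\operatorname{tr}Q\ge c\|Q-I\|_F$. Since
$$\det Q=1+\operatorname{tr}(Q-I)+O(\|Q-I\|_F^2),$$
we have $1-|\det Q|\ge(c/2)\|Q-I\|_F$ for $Q\in\mathcal Q$ near $I$. Symmetry under column permutations and compactness extend this to
$$1-|\det Q|\ge c'\min_\Pi\|Q-\Pi\|_F\quad\text{for all }Q\in\mathcal Q.$$

Now let $Q$ satisfy the hypotheses. Hoffman's bound gives $Q'\in\mathcal Q$ with $\|Q-Q'\|_F\le C\varepsilon$. The determinant is Lipschitz on bounded sets, so $|\det Q'|\ge1-C\varepsilon$. The last display, applied to $Q'$, proves the lemma. ∎
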